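# MICROFOUNDATIONS OF LOGIT CHOICE AND HICK'S LAW IN LARGE SPIKING CIRCUITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies $N$ integrate-and-fire neurons that inhibit one another exactly as strongly as they reset themselves. The neurons have a constant leak and a floor on their potential, and inhibition is instantaneous. No firing-rate approximation is made.

For every input path, the spike count equals the value of an explicit maximization over plans of action and inaction. With independent Gaussian noise and small spikes, the output rate is McFadden's log-sum up to an error of order $\ln\ln N$, uniformly in the utilities. If in addition the utilities have bounded spread and the largest is nonnegative, spike shares converge to the multinomial logit as $N$ grows. A weaker, logarithmic version holds for any spread.

When the best alternative is separated from the rest and the floor is suitably placed, a settled circuit responds to an unannounced change in time proportional to $\ln N$. For Gaussian and Poisson inputs, no mechanism attains a smaller slope. No other pattern of inhibition gives this guarantee at all utility levels.

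## *1. Introduction*

Two regularities organize much of the study of choice among many alternatives. Economists describe what is chosen with the multinomial logit (McFadden, 1974). Psychologists describe how long it takes with Hick's (1952) law, under which response time grows with the logarithm of the number of alternatives. A neural theory of choice should obtain both from one circuit, and should explain their parameters.

Valdes-Edwards and Valdes-Prieto (2023) propose such a program. They average integrate-and-fire neurons into firing rates, connect them by mutual inhibition (MI), and argue that natural selection favors a "central case" in which a spike lowers every rival's potential as much as its own. In a constant, noiseless environment, the steady state then maximizes utility against the option of inaction.

Their treatment of noise is less complete. A logistic error with a free scale is assumed after averaging. Hick's law does not follow from it: their equation (F1b) gives each of $N$ equal alternatives a frequency of order $(\ln N)/N$, so their response time grows like $N/\ln N$.

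This paper analyzes the central case at the level of spikes. The circuit turns out to solve a dynamic program exactly, along every input path. Under the assumptions summarized in the abstract, this identity yields the log-sum, the logit and Hick's law for large circuits. The logit precision is $2b/\sigma^2$, where $b$ is the distance from the reset potential to the floor and $\sigma^2$ is the input variance. The slope in Hick's law is the reciprocal of the rate at which the inputs carry information.

Section 2 reviews earlier work. Section 3 presents the circuit and the maximization it performs. Section 4 applies the result to random choice, response times and natural selection. Section 5 discusses limitations. Proofs are in the appendices.

## *2. The earlier results to be compared with*

Logit choice has been connected to neurons in several ways. Spiking models obtain it by assuming a firing probability that is exponential in the potential (Nessler et al., 2013). The Drift Diffusion Model gives a binary logit, and balanced MI approximates that model (Bogacz et al., 2006). Baldassi et al. (2020) reach the multinomial logit through a sequence of binary comparisons. Webb (2019) derives random utility from bounded accumulation. In the present paper thresholds are hard, all alternatives are processed in parallel, and the exponential form is a conclusion.

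Hick's law arises in races between accumulators whose threshold is adjusted to hold accuracy fixed (Usher et al., 2002; McMillen & Holmes, 2006). Bogacz and Gurney (2007) implement an asymptotically optimal sequential test with exponential and logarithmic units. Kriener et al. (2020) find that conventional rate networks fail with many noisy alternatives, and repair them with a second nonlinearity. Oster et al. (2009) analyze spiking competition under strong inhibition.

The closest rigorous result on speed is due to Su, Chang and Lynch (2019). They construct a spiking circuit, for one or several winners, whose decision time is within a constant factor of an information-theoretic bound. Its neurons store a window of past inputs whose length grows with $\ln N$. For one winner, Theorems 4 and 5 below match in the leading constant. They use a single potential per neuron and need no restart between decisions.

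The mathematics also has antecedents. The neuron is that of Fusi and Mattia (1999), and inhibition equal to the reset appears in efficient spike coding (Boerlin et al., 2013). For one neuron, Theorem 1 is a spiking form of the link between two-sided reflection and truncated variation (Łochowski & Ghomrasni, 2015). For many neurons, the maximization is the one solved by the Viterbi (1967) recursion and by the work functions of Borodin et al. (1992). Appendix C uses scaling to obtain regularity, in the spirit of Bénilan and Crandall (1981). Appendix D exchanges labels under a likelihood ratio, an idea familiar from sequential selection (Levin & Robbins, 1981). Appendix E uses Page's (1954) cumulative sums.

## *3. A spiking model of choice*

### *3.1. Input, potential and spikes*

Each neuron $i\in\{1,\dots,N\}$ champions an action. It is described by the following quantities:

- The potential $V_i(t)$, with floor $0$, reset level $b>0$ and threshold $b+q$. The parameter $b$ is called the *depth* and $q>0$ the *spike size*.
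- The initial potential $x_i\in[0,b+q)$.
- The cumulative input $X_i(t)$, net of a constant leak. It starts at zero and is right-continuous with left limits.
- The output $Y_i(t)$, equal to $q$ times the number of spikes of $i$ in $(0,t]$. Total output is $Y=\sum_iY_i$.

Potentials evolve according to

$$dV_i=dX_i-dY_i-\sum_{j\ne i}k_{ji}\,dY_j+dZ_i, \tag{1}$$

where $k_{ji}\ge0$ is the relative inhibition, and $Z_i$ is the smallest nondecreasing process that keeps $V_i\ge0$. Whenever some potential reaches or passes $b+q$, a neuron with the highest potential fires, with ties broken uniformly at random. This is repeated until all potentials are below threshold.

The increment of a path over an interval $I$ is written $X_i(I)$ or $X_i(s,t]$, and $|I|$ is the length. Intervals have the form $(s,t]$ or $[s,t]$. The distinction matters only when inputs jump.

The mean input per unit of time is the *utility* $U_i$. It is a weighted sum of incoming frequencies minus the leak, which Valdes-Edwards and Valdes-Prieto relabel as expected utility net of a cost. Inaction is alternative $0$, with $X_0\equiv0$ and $U_0=0$. Throughout, $U^*=\max_{0\le i\le N}U_i$.

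### *3.2. The central case as a maximization*

The central case is $k_{ji}=1$ for all $j\ne i$. It is assumed everywhere except in Theorem 7.

A *plan* on $(0,t]$ is a finite list of disjoint nonempty intervals $I_1<\dots<I_m$, with a neuron $i_n$ assigned to each $I_n$. The remaining time is spent in inaction. The net gain of the $n$-th interval is

$$g_n=X_{i_n}(I_n)-b,$$

and $x_{i_1}$ is added to $g_1$ if $I_1$ begins at time $0$. The empty plan is worth zero.

**Theorem 1**: For all inputs, initial potentials and times,

$$Y(t)=\max_{\text{plans on }(0,t]}\ \sum_n q\left\lfloor g_n/q\right\rfloor . \tag{2}$$

If neuron $j$ fires at the last spike time in $(0,t]$, then some optimal plan ends with $j$. In that plan every interval ends with a spike of its own neuron, $Y(I_n)=q\lfloor g_n/q\rfloor$, and no spike falls outside the intervals.

**Proof**: See Appendix A. Trace the spikes backward in time.

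The circuit therefore reports, at each moment, the value of the best plan in hindsight when starting an action costs $b$. The last neuron to fire names the latest action of that plan. With $X_i(t)=U_it$ the output rate is $U^*$, which is the steady-state rule of Valdes-Edwards and Valdes-Prieto.

Let $\Psi_x^\beta(t)$ be the supremum of $\sum_ng_n$ over plans, without rounding and with cost $\beta$ in place of $b$. Equation (2) gives

$$\Psi_x^{b+q}(t)\le Y(t)\le\Psi_x^{b}(t). \tag{3}$$

## *4. Three applications*

### *4.1. Random choice*

Let $X_i(t)=U_it+\sigma W_i(t)$, where the $W_i$ are independent standard Brownian motions. These are called *Gaussian inputs*. Define the precision, the log-sum and the logit probabilities by

$$\lambda=\frac{2b}{\sigma^2},\qquad \Lambda=\frac1\lambda\ln\Big(1+\sum_{i=1}^Ne^{\lambda U_i}\Big),\qquad p_i=e^{\lambda(U_i-\Lambda)}. \tag{4}$$

Let $f_i$ be the limit of $\mathbb EY_i(t)/t$, along any sequence $t\to\infty$ on which all $N$ limits exist. The total rate is $f=\sum_if_i$, and the choice probabilities are the spike shares $P_i=f_i/f$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

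**Theorem 2**: Assume Gaussian inputs, $N\ge3$ and $q\le b/\ln N$. For every vector of utilities,

$$\lambda\,|f-\Lambda|\le C(1+\ln\ln N).$$

**Proof**: See Appendix B.

The quantity $\lambda(\Lambda-U^*)$ can be as large as $\ln(N+1)$. The theorem thus identifies to leading order how much a large menu adds to the value of its best item.

**Theorem 3**: Under the assumptions of Theorem 2, suppose that some neuron has $U_i\ge0$.

(a) The neurons for which $|\ln(P_i/p_i)|>(\ln N)^{4/5}$ have a total share of at most $C\exp(-c(\ln N)^{1/10})$.

(b) Fix $R$, and suppose also that $\lambda|U_i-U_j|\le R$ for all neurons $i,j$. Then, uniformly over the remaining parameters,

$$\sum_{i=1}^N|P_i-p_i|\longrightarrow0\qquad\text{as }N\to\infty.$$

**Proof**: See Appendices C and D.

The mechanism is as follows. Inhibition arrives at a rate close to $\Lambda$, so neuron $i$ drifts toward the floor at rate $\Lambda-U_i$. Brownian noise climbs a height $b$ against this drift with probability $\exp(-2b(\Lambda-U_i)/\sigma^2)$, which is $p_i$. The difficulty is that the circuit produces its own inhibition, which might come in bursts with long pauses. The convexity of the maximization in Theorem 1 rules out such pauses.

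***Remark 1***: The menu need not be large. Fix $b$, $\sigma$ and any finite set of actions, one of which has nonnegative utility. Let $M$ neurons with independent noise champion each action. As $M\to\infty$ with $q\le b/\ln N$, part (b) shows that the share of action $a$ tends to $e^{\lambda U_a}/\sum_{a'}e^{\lambda U_{a'}}$. Independence of irrelevant alternatives emerges in this limit.

***Remark 2***: Part (a) gives a sharp requirement on depth. Suppose one utility exceeds $N-1$ equal nonnegative utilities by $\Delta$, and $b=\kappa\sigma^2(\ln N)/\Delta$. The share of the best neuron tends to one if $\kappa>1/2$, and to zero if $\kappa<1/2$.

### *4.2. Response times*

A *context* is a period in which the inputs have stationary independent increments, independent of the past. This covers Gaussian inputs and Poisson trains of excitatory and inhibitory pulses. Different neurons may receive correlated inputs.

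Fix $\theta,\gamma,B>0$, and let $U_j^\theta=\theta^{-1}\ln\mathbb Ee^{\theta X_j(1)}$, so that $U_j^\theta\ge U_j$. A context is *separated* if all input variances per unit of time are at most $B$, and some $i^*\in\{0,\dots,N\}$ satisfies

$$U_j^\theta\le U_{i^*}-\gamma\quad\text{and}\quad U_j^\theta\le U_j+B\qquad\text{for all }j\in\{0,\dots,N\}\setminus\{i^*\}. \tag{5}$$

The level of the utilities is otherwise unrestricted. Keep $q$ fixed and set

$$z=(\ln N)^{2/3},\qquad b=\frac{\ln N}{\theta}+2z+q,\qquad T_N=\frac{\ln N}{\theta\gamma}. \tag{6}$$

The circuit is *correct* during a period if no neuron other than $i^*$ fires, and $Y(I)\ge U^*|I|-2z-q$ on every subinterval $I$. If an action is best, its neuron then fires alone, with pauses of length $o(T_N)$. If inaction is best, the circuit is silent.

**Theorem 4**: Fix $\varepsilon\in(0,1)$ and $H\ge3$, and assume (6). Let a separated context hold on $(0,HT_N]$. The following statements hold with probability tending to one as $N\to\infty$, uniformly over contexts and initial states.

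(a) From any initial state, the circuit is correct during $[(2+\varepsilon)T_N,HT_N]$.

(b) If another separated context held on $(-5T_N,0]$, the circuit is correct during $[(1+\varepsilon)T_N,HT_N]$.

**Theorem 5**: Let $i^*$ be drawn uniformly from the $N$ neurons at time $0$, independently of the past. Given $i^*$, let the inputs be independent. Suppose the rivals share a fixed law, and the best input has the exponential tilt of that law with parameter $\theta$, with finite variance. Put $\gamma=U_{i^*}-U_j^\theta>0$, where $j$ is any rival neuron. Then every rule that uses the inputs up to time $(1-\varepsilon)T_N$ names $i^*$ with probability tending to zero.

**Proof**: See Appendix E. Theorem 5 is the classical converse for orthogonal signals (Gallager, 1968), and is included to show that Theorem 4(b) is sharp.

In the setting of Theorem 5, $\theta\gamma$ is the Kullback–Leibler divergence per unit of time of the best input from a rival input. For Gaussian inputs whose best alternative leads all others by at least $\Delta$, take $\theta=\Delta/\sigma^2$ and $\gamma=\Delta/2$. For unit Poisson pulses with rate $r_1$ for the best neuron and at most $r_0\in(0,r_1)$ for the others, take $\theta=\ln(r_1/r_0)$ and $\gamma=r_1-(r_1-r_0)/\theta$. The response times are, respectively,

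$$T_N=\frac{2\sigma^2}{\Delta^2}\ln N\qquad\text{and}\qquad T_N=\frac{\ln N}{r_1\ln(r_1/r_0)-r_1+r_0}. \tag{7}$$

Theorem 5 applies to both when the rivals are at their highest permitted level. The circuit is never told that the context has changed, yet to leading order it is as fast as an ideal observer who is told.

For Gaussian inputs, separation can be dropped at the price of a constant factor.

**Theorem 6**: There is an absolute constant $K$ with the following property. Assume Gaussian inputs and $N\ge3$. Let $\Delta>0$, $b=\sigma^2(\ln N)/\Delta$, $q\le\sigma^2/\Delta$ and $T=K\sigma^2(\ln N)/\Delta^2$. Take any utilities, any initial state and any $t\ge3T$. With probability at least $1-C\exp(-c(\ln N)^{1/10})$, no neuron with $U_i\le U^*-\Delta$ fires in $(t,t+T]$, and some neuron does fire if $U^*\ge\Delta$.

**Proof**: See Appendix E.

### *4.3. Natural selection*

Theorems 4 and 6 hold however high the utilities are. Only the central case has this property. The next result carries the two failures identified by Valdes-Edwards and Valdes-Prieto over to noisy spiking neurons.

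**Theorem 7**: Assume Gaussian inputs. Fix $N\ge2$, the $k_{ji}$, and $b,q,\sigma,\Delta,T>0$. Give neurons $3,\dots,N$ utility $-u$, and let $u\to\infty$.

(a) Let $k_{12}>1$, $U_1=u$ and $U_2=u+\Delta$. Start with $V_1=b$ and all other potentials at zero. The probability that the best neuron fires by time $T$ tends to zero.

(b) Let $k_{12}<1$, $U_1=u+\Delta$ and $U_2=u$. From any initial state, the probability that an inferior neuron fires in a given interval of positive length tends to one.

**Proof**: See Appendix F.

The case for central inhibition is thereby strengthened. In the environments of (7) it attains the fastest response available to any mechanism. Every other inhibition matrix fails in some separated context, whatever its depth.

## *5. Concluding remarks*

A single physical parameter, the depth $b$, plays three roles. It is the cost of starting an action in the program that the circuit solves. It sets the precision of logit choice. It also sets the response time, which is about $b/\gamma$. This suggests a joint test: a manipulation that deepens the floor should make choices both more precise and slower to adapt.

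The results have limits. Transmission delays and leaks proportional to the potential are not covered. Theorem 1 is exact for every $N$, but Theorems 2 to 6 are informative for large circuits, and their error bounds shrink slowly. The depth in Theorem 4 is tuned to $N$ and $\theta$. Theorem 7 compares circuits and does not model an evolutionary process. The exact choice rule of a small noisy circuit remains open.

## *Appendix A: The maximization*

On an interval where its input oscillates by less than $\min(b,q)$, a neuron fires at most once. A bounded period splits into finitely many such intervals and finitely many jump times. Spikes therefore do not accumulate, and (1) is well defined.

In the central case, $V_i$ is the reflection at zero of $x_i+X_i-Y$. Skorokhod's formula gives, for $r\le t$,

$$V_i(t)=\max\Big\{V_i(r)+X_i(r,t]-Y(r,t],\ \max_I\big[X_i(I)-Y(I)\big]\Big\}, \tag{A1}$$

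where $I\subseteq(r,t]$ ends at $t$ or is empty. A spike applies the same map $v\mapsto[v-q]_+$ to all potentials, and so preserves their order. Hence a neuron that fires at time $t$ has $V_i(t)\ge b$.

**Proof of Theorem 1**: Take any plan. At the end of $I_n$, the potential of $i_n$ is below $b+q$. By (A1), $Y(I_n)>g_n-q$. Since $Y(I_n)$ is a multiple of $q$, we obtain $Y(I_n)\ge q\lfloor g_n/q\rfloor$. Summing shows that no plan is worth more than $Y(t)$.

If there are no spikes, the empty plan attains $Y(t)$. Otherwise let $j$ fire at the last spike time $s\le t$, so that $V_j(s)\ge b$. By (A1) with $r=0$, some nonempty interval $I$ ending at $s$ has net gain $g\ge Y(I)$ when assigned to $j$. Thus $Y(I)=q\lfloor g/q\rfloor$. Repeat the construction from the last spike before $I$. After finitely many steps the intervals cover all spikes, and the resulting plan is worth $Y(t)$. QED.

## *Appendix B: The log-sum*

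In Appendices B to D, potential is measured in units of $b$ and time in units of $b^2/\sigma^2$. Thus $b=\sigma=1$ and $\lambda=2$. Write $\ell=\ln N$, so that $q\le1/\ell$. Let $\Lambda_\beta$ be the log-sum with precision $2\beta$.

**Lemma 1**: For $\beta\in[1/2,2]$, the limit $v_\beta=\lim_t\mathbb E\Psi_0^\beta(t)/t$ exists, and

$$|v_\beta-\Lambda_\beta|\le C(1+\ln\ell),\qquad |\mathbb E\Psi_x^\beta(t)-v_\beta t|\le2.$$

**Proof**: Plans can be concatenated, and cutting an interval in two costs $\beta$. Hence $\mathbb E\Psi_0^\beta$ is superadditive and $\mathbb E\Psi_0^\beta+\beta$ is subadditive. Both are finite by the upper bound below. So the limit exists, and $v_\beta t-\beta\le\mathbb E\Psi_0^\beta(t)\le v_\beta t$. Since $0\le\Psi_x^\beta-\Psi_0^\beta\le2$, the second claim follows. By Brownian scaling, it suffices to prove the first claim for $\beta=1$.

*Upper bound.* Consider a single neuron with drift $-d<0$ and spike size $q'$, started at zero. Apply Itô's formula to $h(V)=e^{2dV}-2dV$. The drift of $h(V)$ is $2d^2$, and the floor contributes nothing because $h'(0)=0$. Each spike lowers $h$ by at least $q'h'(1)$, and $h\ge h(0)$. The expected output is therefore at most $td/(e^{2d}-1)$. Letting $q'\downarrow0$ in (3), the same bound holds for the expected unrounded value of this neuron.

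For $\mu\ge0$, the value of a plan is at most $\mu t$ plus the sum of the single-neuron values for the inputs $X_i(s)-\mu s$. Choose $\mu=\Lambda+a$ with $a=1+\frac12\ln\ell$. Then $d_i=\mu-U_i=a+\frac12\ln(1/p_i)\ge1$. Bounding the entropy of $p$ by $\ln(N+1)$,

$$v_1\le\mu+2\sum_id_ie^{-2d_i}\le\Lambda+a+e^{-2a}\big(2a+\ln(N+1)\big)\le\Lambda+C(1+\ln\ell).$$

*Lower bound.* Let $n_k$ count the indices $i\in\{0,\dots,N\}$ with $p_i>e^{-k}$, and let $\bar k=\lceil\ell\rceil+2$. The indices with $p_i\le e^{-\bar k}$ carry probability at most $1/2$, so $\sum_{k=1}^{\bar k}n_ke^{1-k}\ge1/2$. Some $k$ therefore has $n=n_k\ge e^{k-1}/(2\bar k)$. These $n$ alternatives have utility above $u=\Lambda-k/2$, and

$$\Lambda\le u+\tfrac12\ln n+C(1+\ln\ell).$$

If $n\le3$, use $v_1\ge U^*\ge u$. Otherwise let $m$ be the expected maximum of $n-1$ independent standard normals. The usual estimate gives $m^2\ge2\ln n-C(1+\ln\ell)$. Assign the whole interval $(0,t]$, with $t=4/m^2$, to whichever of $n-1$ such neurons has the largest noise. This gives

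$$v_1\ge u+m/\sqrt t-1/t=u+m^2/4\ge\Lambda-C(1+\ln\ell).$$

QED.

**Proof of Theorem 2**: By (3), $v_{1+q}\le f\le v_1$. The derivative of $\Lambda_\beta$ in $\beta$ is minus an entropy divided by $2\beta^2$. Hence $0\le\Lambda_1-\Lambda_{1+q}\le\frac q2\ln(N+1)\le1$. Apply Lemma 1. QED.

A cruder consequence of Lemma 1 is also needed. For $\beta\in[1/2,2]$,

$$tU^*-2\le\mathbb E\Psi_x^\beta(t)\le tU^*+2+C\ell t. \tag{B1}$$

## *Appendix C: Regular inhibition and rare choices*

The variable $\Psi_x^\beta(t)$ is the supremum of a countable, jointly Gaussian family with variances at most $t$. Gaussian concentration (Boucheron et al., 2013, Chapter 5) gives

$$\mathbb P\big(|\Psi_x^\beta(t)-\mathbb E\Psi_x^\beta(t)|>y\big)\le2e^{-y^2/2t}. \tag{C1}$$

Assume that $N$ is large, since bounded $N$ is absorbed into the constants. Fix a length $L\in[\ell^{-1},\ell^{-1/2}]$, and put

$$\xi=\ell^{-1/5}/100,\qquad \eta=C_1\sqrt{\ell/L},$$

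where $C_1$ is a large absolute constant. Call an event *negligible* if its probability is at most $C\exp(-c\ell^{1/10})$, uniformly in $L$, the utilities and the initial state. Fix a grid on $[2L,4L]$ that includes both endpoints, with mesh at most $\ell^{-2}$ and at most $\ell^2$ points.

**Lemma 2**: Outside a negligible event, the following hold for all $2L\le s\le t\le4L$:

$$|W_i(s,t]|\le\xi\quad\text{for all }i,\text{ if }t-s\le\ell^{-2}; \tag{C2}$$

$$Y(s,t]\ge(\Lambda-\eta)(t-s)-8\xi. \tag{C3}$$

**Proof**: By the reflection principle, (C2) fails with probability at most $CN\ell^2e^{-c\xi^2\ell^2}$. This is negligible.

*The mean.* Let $F(t)=\mathbb E\Psi_x^1(t)$. By Lemma 1, $|F(t)-\Lambda t|\le C$ on $[L,5L]$. We convert this into a bound on the slope.

Let $G(\alpha,\zeta)$ be the expected unrounded value on $(0,1]$ for the inputs $\alpha U_is+\zeta W_i(s)$, with cost $1$ and initial state $x$. Each plan's value is affine in $(\alpha,\zeta)$, so $G$ is convex. Brownian scaling gives $F(t)=G(t,\sqrt t)$. Apply (B1) to $F$, and also to the utilities $U/2$ with cost $1/2$. Since $\ell L\ge1$, this yields

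$$G(t,2\sqrt t)-G(t,\sqrt t)\le C\ell L\qquad\text{on }[L,5L].$$

Take $t\pm h\in[L,5L]$ and let $\bar\zeta=(\sqrt{t-h}+\sqrt{t+h})/2$. Then $0\le\sqrt t-\bar\zeta\le Ch^2L^{-3/2}$. Convexity in $\zeta$, followed by joint convexity, gives

$$F(t)\le G(t,\bar\zeta)+(\sqrt t-\bar\zeta)\frac{C\ell L}{\sqrt t}\le\frac{F(t-h)+F(t+h)}2+\frac{C\ell h^2}L .$$

Thus $F(t)+C\ell t^2/L$ is bounded and midpoint convex, hence convex on $(L,5L)$. Take $t\in[2L,4L]$ and $h=\frac12\sqrt{L/\ell}\le L/2$. The right derivative satisfies

$$F'(t)\ge\frac{F(t)-F(t-h)}h-\frac{C\ell h}L\ge\Lambda-\frac Ch-\frac{C\ell h}L\ge\Lambda-\eta.$$

*The grid.* The value is convex and decreasing in the cost. By (B1),

$$0\le\mathbb E\Psi_x^1(t)-\mathbb E\Psi_x^{1+q}(t)\le2q\big(\mathbb E\Psi_x^{1/2}(t)-\mathbb E\Psi_x^1(t)\big)\le Cq\ell L\le\xi.$$

Also $\xi^2/L\ge c\ell^{1/10}$. By (3) and (C1), outside a negligible event, $F-2\xi\le Y\le F+\xi$ at all grid points. This proves (C3) on the grid, with $3\xi$ in place of $8\xi$.

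*Between grid points.* Let $|I|\le\ell^{-2}$, and apply Theorem 1 from the left end of $I$. By (C2), a plan with $m\ge1$ intervals is worth at most $1+q+U^*|I|+m(\xi-1)$. Hence $Y(I)\le\Lambda|I|+2\xi$. Now enlarge $(s,t]$ to grid endpoints and subtract the two added pieces. The total error is at most $7\xi+2\eta\ell^{-2}\le8\xi$. QED.

**Lemma 3**: Let $A$ be a set of neurons with

$$p(A)=\sum_{i\in A}p_i\le\exp\big(-\tfrac12\ell^{4/5}-2\eta-10/L\big).$$

The event that a neuron in $A$ fires during $(3L,4L]$ is negligible.

**Proof**: For $i\in A$, let $d_i=\Lambda-\eta-U_i$. Then $e^{-2d_i}=e^{2\eta}p_i$ and $d_iL\ge5$. Suppose (C2) and (C3) hold and $i$ fires at $t\in(3L,4L]$. Apply (A1) with $r=t-L$, using $V_i(t)\ge1$ and $V_i(r)<1+\xi$. Either

$$W_i(s,t]\ge1-8\xi+d_i(t-s)\ \text{ for some }s\in[r,t],\qquad\text{or}\qquad W_i(r,t]\ge d_iL-9\xi.$$

In the first case $t-s>\ell^{-2}$ by (C2). In both cases, move the left endpoint up to the next grid point, at a cost of $\xi$.

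From a given grid point, Brownian motion ever reaches the line with intercept $1-9\xi$ and slope $d_i$ with probability $e^{-2d_i(1-9\xi)}$. It reaches the level $d_iL-10\xi$ within time $L$ with probability at most $\exp(-(d_iL-10\xi)^2/2L)\le e^{-2d_i}$. Sum over grid points and neurons, and apply Hölder's inequality:

$$2\ell^2\sum_{i\in A}(e^{2\eta}p_i)^{1-9\xi}\le2\ell^2N^{9\xi}\big(e^{2\eta}p(A)\big)^{1-9\xi}\le2\ell^2e^{-\ell^{4/5}/3}.$$

QED.

Two facts turn probabilities into shares. First, if some neuron has $U_i\ge0$, then $f\ge v_2\ge\mathbb E[W_i(1)-2]_+\ge c$. Second, for any interval $J$ with $|J|\le\ell^{-1/2}$, equations (3) and (C1), Lemma 1 and Theorem 2 give

$$\big(\mathbb E\,Y(J)^2\big)^{1/2}\le C+f|J|. \tag{C4}$$

**Proof of Theorem 3(a)**: Take $L=\ell^{-1/2}$, so that $2\eta+10/L=O(\ell^{3/4})$. The set $A=\{i:P_i>e^{\ell^{4/5}}p_i\}$ has $p(A)\le e^{-\ell^{4/5}}$, so Lemma 3 applies. By (C4) and Cauchy–Schwarz, the expected output of $A$ in $(3L,4L]$ is at most $C(1+fL)e^{-c\ell^{1/10}}$.

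This holds from every initial state. By the Markov property, it holds in every later window of length $L$. Averaging over windows and dividing by $fL\ge c\ell^{-1/2}$ gives the required bound on the share of $A$. The neurons with $P_i<e^{-\ell^{4/5}}p_i$ have total share at most $e^{-\ell^{4/5}}$. QED.

## *Appendix D: Convergence to the logit*

**Proof of Theorem 3(b)**: Constants may now depend on $R$. The assumptions give $p_0\to0$ and $\Lambda-U_i=\ell/2+O(1)$ for every neuron. Take $L=\ell^{-1/2}$. Use a fast clock $s\in[0,22]$, corresponding to time $3L+s/\ell$, and let $w_i(s)=W_i(3L+s/\ell)-W_i(3L)$. With lengths measured on this clock, (C3) gives

$$X_i(I)-Y(I)\le w_i(I)-|I|/2+o(1), \tag{D1}$$

uniformly in $i$ and $I$.

Let $\mathcal K$ be the set of absolutely continuous paths $g$ with $g(0)=0$ and $\int_0^{22}g'^2\le2$. Schilder's theorem (Dembo & Zeitouni, 1998, Theorem 5.2.3) states that, for every uniformly closed set $\mathcal C$,

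$$\limsup_{\ell\to\infty}\ \ell^{-1}\ln\mathbb P(w_i\in\mathcal C)\le-\min_{g\in\mathcal C}\tfrac12\int g'^2.$$

Fix a small $\delta>0$. For the paths at distance at least $\delta$ from $\mathcal K$, this minimum exceeds $1$. So all $N$ paths $w_i$ lie within $\delta$ of $\mathcal K$, except with probability at most $N^{-c(\delta)}$.

Fix a neuron $j$. Let $\mathcal G_j$ be the event that all paths lie within $\delta$ of $\mathcal K$, that (D1) holds, and that $\sup|w_j|\le\delta$. Its complement has probability $o(\ell^{-2})$, uniformly in $j$ and the initial state.

*Every pair of potentials meets.* On $\mathcal G_j$, each neuron touches the floor by time $18$. Otherwise, since paths in $\mathcal K$ gain at most $6$ by then, (D1) would give $V_i(18)\le1+6+2\delta-9+o(1)<0$.

The difference $V_i-V_j$ is continuous between spikes, and spikes preserve order. It therefore cannot change sign without vanishing. It is nonpositive when $i$ is at the floor and nonnegative when $j$ is. Hence the first time $\rho\ge0$ with $V_i=V_j$ satisfies $\rho\le18$.

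*A neuron that fires has received noise close to $2$.* Suppose that, on $\mathcal G_j$, neuron $i$ fires at $t\in J=(21,22]$. Let $s$ be its last visit to the floor before $t$, and let $\tau=t-s$. Choose $g\in\mathcal K$ within $\delta$ of $w_i$. By (D1) and Cauchy–Schwarz,

$$1+\tau/2-3\delta\le g(t)-g(s)\le\sqrt{2\tau}.$$

This implies $(1-\sqrt{\tau/2})^2\le3\delta$. So $\tau$ and $g(t)-g(s)$ both equal $2+O(\sqrt\delta)$, and in particular $s\ge18\ge\rho$. Moreover $\int_s^tg'^2\ge2-O(\sqrt\delta)$, so the variation of $g$ outside $[s,t]$ is $O(\delta^{1/4})$. For $i\ne j$, the drifts contribute only $O(1/\ell)$ to $X_i-X_j$. Therefore, for large $N$,

$$(X_i-X_j)(\rho,22]=2+O(\delta^{1/4}). \tag{D2}$$

*Exchange of labels.* At the stopping time $\rho$, the state is symmetric in $i$ and $j$. From then on, exchanging their labels is equivalent to exchanging their drifts. The strong Markov property and the Cameron–Martin formula give

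$$\mathbb E[Y_j(J);\rho\le18]=\mathbb E\Big[Y_i(J)\,e^{(U_j-U_i)(X_i-X_j)(\rho,22]};\ \rho\le18\Big].$$

Since $e^{2(U_j-U_i)}=p_j/p_i$, equation (D2) implies

$$p_i\,\mathbb EY_j(J)\ge(1-C\delta^{1/4})\,p_j\,\mathbb E[Y_i(J);\mathcal G_j].$$

This is also true for $i=j$. Sum over $i$, and use (C4) to remove $\mathcal G_j$:

$$\mathbb EY_j(J)\ge(1-C\delta^{1/4})\,p_j\,\big[\mathbb EY(J)-(C+f/\ell)\,o(1/\ell)\big].$$

The inequality holds from every initial state, so it can be averaged over successive windows, each of true length $1/\ell$. As $f\ge c$, we obtain $P_j\ge(1-C\delta^{1/4}-o(1))\,p_j$ for every $j$. Finally, $\sum_jP_j=1$, $\sum_{j\ge1}p_j\to1$, and $\delta$ is arbitrary. QED.

## *Appendix E: Hick's law*

**Proof of Theorem 4**: Return to the original units. Let $a=\theta^{-1}\ln N+z$, so that $b=a+z+q$. In each context put $\mu=U^*-\gamma$. While neuron $j$ is a rival, define $S_j$ by $dS_j=dX_j-U_j^\theta\,dt$. Then $e^{\theta S_j}$ is a martingale, and $X_j(I)\le\mu|I|+S_j(I)$ within each context.

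*Two likely events.* With probability tending to one, both of the following hold over the one or two contexts under study.

1. For each neuron $i$ that is best in one of the contexts, $\big|X_i(I)-U_i|I|\big|\le z$ on every interval inside either context.
2. For every neuron $j$, $S_j(I)\le a$ on every interval throughout which $j$ is a rival. This includes intervals that span time $0$.

The first fails with probability $O(T_N/z^2)$, by Kolmogorov's inequality.

For the second, mark the start of the period in which $j$ is a rival. Then mark each time at which $S_j$ has fallen at least $1$ below its value at the previous mark. The drift of $S_j$ is at least $-B$ and its variance rate is at most $B$. So each waiting time exceeds a fixed positive constant with conditional probability at least $1/2$, and the expected number of marks is $O(T_N)$. If $S_j(I)>a$, then $S_j$ rises by at least $a-1$ after some mark. By the maximal inequality, this has conditional probability at most $e^{-\theta(a-1)}$. The total over all neurons is $O(T_Ne^{-\theta z})\to0$.

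*A deterministic claim.* Assume both events. Suppose that $D\ge b$ satisfies

$$x_j+X_j(0,t]\le\mu t+D\qquad\text{for all rival neurons }j\text{ and all }t\le HT_N. \tag{E1}$$

We claim that the circuit is correct from time $t_*=(D+z+q)/\gamma$.

First let $i^*\ne0$. Then $\mu\ge0$, by (5) with $j=0$. Take $t\ge t_*$ and any plan supplied by Theorem 1, or the empty plan if there has been no spike. An interval assigned to a rival has net gain at most $\mu|I|-z-q$, or at most $\mu|I|+D-b$ if it begins at $0$. If the plan never used $i^*$, then $Y(t)\le\mu t+D-b$. Equation (A1) would give $V_{i^*}(t)\ge\gamma t-z-D+b\ge b+q$, which is impossible.

So the plan has a last interval assigned to $i^*$. Let it end at $r$, and let $n$ intervals follow it. Then $V_{i^*}(r)\ge b$ and $Y(r,t]\le\mu(t-r)-n(z+q)$. By (A1),

$$b+q>V_{i^*}(t)\ge b-z+n(z+q).$$

Hence $n=0$. Since the plan can be made to end with any neuron that fires at $t$, no rival fires at $t$. We have also shown that $V_{i^*}\ge b-z$ from $t_*$ onward. Applying (A1) once more gives $Y(I)\ge U^*|I|-2z-q$.

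Now let $i^*=0$, so that $\mu=-\gamma$. By Theorem 1, a spike at $t$ requires an interval that ends at $t$ and has net gain at least $q$. For $t\ge t_*$ this is excluded by the second event and (E1). The output bound is trivial. The claim is proved.

*Part (a).* Condition (E1) holds with $D=b+q+a$. This gives $t_*=(2+o(1))T_N$.

*Part (b).* By the argument for (a), the circuit is correct for the earlier context during $[-2T_N,0]$. Let $j$ be a rival in both contexts. Apply (A1) with $r=-2T_N$, the output bound, and $b+q\le2\gamma T_N$. This gives

$$x_j\le\sup_IS_j(I)+2z+q,$$

where $I\subseteq(r,0]$ ends at $0$ or is empty. Join $I$ to $(0,t]$ and use the second event. Then $x_j+X_j(0,t]\le\mu t+a+2z+q=\mu t+b+z$.

If the earlier winner is now a rival, the first event bounds the same expression by $\mu t+b+q+z$. So (E1) holds with $D=b+q+z$, and $t_*=(1+o(1))T_N$. QED.

**Proof of Theorem 5**: Let $t=(1-\varepsilon)T_N$. Let $\mathbb P_i$ be the law when $i^*=i$, and let $\mathbb Q$ give all inputs the rivals' law. The likelihood ratio up to time $t$ is $M_i=\exp(\theta X_i(t)-\theta U_j^\theta t)$. Under $\mathbb P_i$, the ratio $\ln M_i/\ln N$ tends to $1-\varepsilon$ in probability. For any guess $\hat\imath$,

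$$\mathbb P_i(\hat\imath=i)\le\mathbb P_i\big(M_i>N^{1-\varepsilon/2}\big)+N^{1-\varepsilon/2}\,\mathbb Q(\hat\imath=i).$$

The average over $i$ is at most $o(1)+N^{-\varepsilon/2}$. QED.

**Proof of Theorem 6**: In the units of Appendix C, $\Delta$ becomes $\ell$, $T$ becomes $L=K/\ell$, and $q\le1/\ell$. The set $A=\{i:U_i\le U^*-\ell\}$ has $p(A)\le Ne^{-2\ell}=e^{-\ell}$. Choose $K\ge1$ so that

$$2\eta+10/L=\big(2C_1/\sqrt K+10/K\big)\ell\le\ell/2.$$

For large $N$, Lemma 3 applies to the circuit restarted at time $t-3L$. If $U^*\ge\ell$, then (C3) gives an output of at least $(\ell-\eta)L-8\xi>0$ in the window. QED.

## *Appendix F: Inhibition outside the central case*

**Proof of Theorem 7**: (a) Fix the Brownian paths on $[0,T+1]$ and let $u\to\infty$. By uniform continuity, the largest rise of each $X_i$ with $i\ge3$ is $o(1)$, so these neurons do not fire. The largest fall of $X_1$ is also $o(1)$.

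Until neuron 2 fires, neuron 1 therefore fires exactly when $X_1$ reaches successive multiples of $q$. These times are $o(1)$ apart. The path $X_2-X_1$ is continuous and does not depend on $u$, so $X_2$ rises by at most $q+o(1)$ between consecutive spikes. If $V_2=0$ after one spike, then

$$V_2\le q+o(1)<\min(b+q,\ k_{12}q)$$

until the next spike, which returns it to zero. By induction, neuron 2 does not fire by time $T$.

(b) Suppose that no inferior neuron fires in the given interval $I$. Neuron 1 then behaves as a single neuron, and (3) gives $Y_1(I)\le(u+\Delta)|I|+b+q+\psi$. Here $\psi$ is the unrounded value of the noise $\sigma W_1$ on $I$, which is finite by uniform continuity. Since neuron 2 stays below threshold, $X_2(I)-k_{12}Y_1(I)<b+q$. Together these bound $(1-k_{12})u|I|$ by a finite random variable that does not depend on $u$. The probability of this tends to zero. QED.
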